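# A Short Proof of the Variational Formula for Gaussian Feedback Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim's variational formula for the feedback capacity of additive stationary Gaussian noise channels is given an elementary proof, starting from the definition of capacity. The noise is assumed to have an absolutely continuous spectrum whose density is positive almost everywhere; this includes the Paley–Wiener class treated by Kim. The same argument gives the reduced formula, in which only a finite impulse response feedback filter is optimized. For the converse, the noise covariance is written as an exact average of matrices that are diagonal in Fourier bases, and the inequalities of Jensen and Hadamard are applied once each. For achievability, an explicit all-pass substitution produces a single filter, and the message is decoded by polynomial division. The proof uses no entropy rates, Toeplitz asymptotics, random coding, or Hardy space theory.

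## I. Introduction

A message $W$, uniform on $\{1,\dots,\lceil e^{nR}\rceil\}$, is to be sent in $n$ uses of the channel $Y_t=X_t+Z_t$. The noise is a real zero-mean stationary Gaussian process, independent of $W$, with power spectral density $S_Z$. Thus $Z^n=(Z_1,\dots,Z_n)'$ has the covariance matrix
$$K_Z(s,t)=\int e^{-i(s-t)\theta}S_Z(\theta).$$
Throughout, $\int$ stands for $\int_{-\pi}^{\pi}(\cdot)\,\frac{d\theta}{2\pi}$, and logarithms are natural. With feedback, $X_t$ may be any function of $(W,Y^{t-1})$, subject to $\sum_{t=1}^n EX_t^2\le nP$ for a given $P>0$. A rate $R$ is achievable if $W$ can be decoded from $Y^n$ with error probability $P_e^{(n)}\to0$. The supremum of such rates is the feedback capacity $C_{FB}$.

Cover and Pombra [2] reduced the study of $C_{FB}$ to that of the $n$-block capacity
$$C_{FB,n}=\sup_{K_V,B_n}\frac1{2n}\log\frac{\det\big(K_V+(I+B_n)K_Z(I+B_n)'\big)}{\det K_Z}.\tag{1}$$
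Here $K_V\succeq0$ and $B_n$ are real $n\times n$ matrices, $B_n$ is strictly lower triangular, and $\operatorname{tr}(K_V+B_nK_ZB_n')\le nP$. Under the Paley–Wiener condition $\int|\log S_Z|<\infty$, Kim [1, Theorem IV.1] proved that
$$C_{FB}=\sup_{S_V,B}\int\frac12\log\frac{S_V+|1+B|^2S_Z}{S_Z}.\tag{2}$$
The supremum runs over spectra $S_V\ge0$ and real strictly causal polynomials $B$ with $\int(S_V+|B|^2S_Z)\le P$. He also stated [1, Theorem V.1] that one may take $S_V=0$, so that
$$C_{FB}=\sup_{B:\ \int|B|^2S_Z\le P}\ \int\log|1+B|.\tag{3}$$
In Theorem III.1 we obtain (2) and (3) together, by a short self-contained argument, whenever $S_Z>0$ almost everywhere.

Both formulas are known in the Paley–Wiener case, so we first recall how they have been proved. Kim's proof of (2) rests on the Cover–Pombra coding theorem and on the Szegő–Kolmogorov–Krein formula for the entropy rate. Its converse repeats an optimal block scheme, shifts it by a random time, and replaces the result by a Gaussian process whose causal structure must then be recovered. Its direct part uses the continuity of capacity in $P$, which comes from a convex reformulation of (1).

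Derpich and Østergaard [3] found an error in Kim's passage from (2) to (3). Fay and Sabag [4] justified the removal of $S_V$ for rational spectra by a state-space argument. Su, Xu, and Han [5] proved (3) under the Paley–Wiener condition. They take (2) as given and use outer factorization, the Smirnov class, approximation by Blaschke products, and Beurling's theorem.

Our proof has three steps, each with antecedents.

1. We bound (1) by the right side of (2) at each fixed $n$, without constructing a process or taking a limit. This is a matrix counterpart of Kim's repeat-and-shift argument. Circulant approximation of $K_Z$ is a classical tool without feedback [13]. We use instead an exact average of the pseudocirculant matrices familiar from multirate signal processing [14].

2. We remove $S_V$ by applying Kim's white-noise filter [1, Lemma V.1] separately at each frequency. The plan of holding the output spectrum fixed while the input power converges is that of [5]. The substitution that carries it out is a classical way of constructing inner functions [15, Ch. 5]. Applying it pointwise on the circle makes spectral factorization unnecessary.

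3. We turn a filter into a code of Schalkwijk–Kailath type [7], [8]. That this can be done is known from the state-space constructions of Elia [9] and Li and Elia [10]; see also [1], [4], [6]. For a polynomial filter, we show that the analysis reduces to one polynomial division and a volume count.

Section II collects the standard facts we need, including a proof of the easy half of the Cover–Pombra theorem. Section III states the theorem and carries out the first step. Sections IV and V carry out the other two. No result of [1], [4], or [5] is assumed.

## II. Mathematical Preliminaries

### A. Filters, Rate, and Power

From now on $S_Z>0$ almost everywhere, so that $K_Z\succ0$. A *filter* is a real polynomial $B(z)=\sum_{j=1}^m b_jz^j$ of any degree. Inside integrals, $z=e^{i\theta}$. Let $\alpha_1,\dots,\alpha_k$ be the zeros of $1+B$ in $|z|<1$, with multiplicity. Jensen's formula states that $\log|1+B|$ is integrable and
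$$\int\log|1+B|=-\log|\alpha_1\cdots\alpha_k|.\tag{4}$$

For a measurable $S_V\ge0$ and a filter $B$, define the rate and the power
$$\mathcal R(S_V,B)=\int\frac12\log\Big(\frac{S_V}{S_Z}+|1+B|^2\Big),\qquad \mathcal P(S_V,B)=\int\big(S_V+|B|^2S_Z\big).$$
By (4), the rate is well defined in $[0,\infty]$. The pair $(S_V,B)$ is *feasible* if $\mathcal P(S_V,B)\le P$.

### B. Two Determinant Inequalities

Hadamard's inequality states that $\det K\le\prod_l u_l^*Ku_l$ for every Hermitian $K\succeq0$ and every orthonormal basis $\{u_l\}$. The second inequality is the convexity of Gaussian mutual information in the noise covariance [11], [12].

**Lemma II.1.** *For fixed $K_V\succeq0$, the function $N\mapsto\log\det(K_V+N)-\log\det N$ is convex on the Hermitian matrices $N\succ0$.*

*Proof.* Let $G=N^{-1}$ and $H=(K_V+N)^{-1}$, so that $G\succeq H\succ0$. The second derivative in a Hermitian direction $\Delta$ is
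$$\operatorname{tr}(G\Delta G\Delta)-\operatorname{tr}(H\Delta H\Delta)=\operatorname{tr}\big[(G-H)\cdot\Delta(G+H)\Delta\big].$$
This is the trace of a product of two positive semidefinite matrices, so it is nonnegative. ∎

### C. The Cover–Pombra Converse

**Lemma II.2** (Cover and Pombra [2]). $C_{FB}\le\liminf_{n\to\infty}C_{FB,n}$.

*Proof.* In any code, $(W,Y^{t-1})$ and $(W,Z^{t-1})$ determine each other, and they determine $X_t$. The chain rule therefore gives $h(Y^n|W)=h(Z^n)$. Let $K_Y=E[Y^n(Y^n)']$. By Fano's inequality and the Gaussian bound on entropy,
$$(1-P_e^{(n)})\,nR-\log2\le I(W;Y^n)=h(Y^n)-h(Z^n)\le\frac12\log\frac{\det K_Y}{\det K_Z}.\tag{5}$$

Project each $X_t$ orthogonally onto the span of $Z_1,\dots,Z_{t-1}$, and call the residual $V_t$. This gives $X^n=V^n+B_nZ^n$ with $B_n$ strictly lower triangular. For $s\ge t$, the variable $Z_s$ is a linear function of $Z^{t-1}$ plus a zero-mean variable independent of $(W,Z^{t-1})$. Hence $EV_tZ_s=0$ for all $s$ and $t$. With $K_V=E[V^n(V^n)']$, it follows that
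$$K_Y=K_V+(I+B_n)K_Z(I+B_n)',\qquad\operatorname{tr}(K_V+B_nK_ZB_n')=\sum_tEX_t^2\le nP.$$
So the right side of (5) is at most $nC_{FB,n}$. Divide by $n$ and let $n\to\infty$. ∎

## III. The Variational Characterization and Its Converse

Let $\tilde C$ be the supremum of $\mathcal R(S_V,B)$ over all feasible pairs, and let $\tilde C_0$ be the supremum over those with $S_V=0$. These are the right sides of (2) and (3).

**Theorem III.1.** *Let $P>0$, and let the stationary Gaussian noise have an absolutely continuous spectrum with density $S_Z>0$ almost everywhere. Then, as elements of $[0,\infty]$,*
$$C_{FB}=\lim_{n\to\infty}C_{FB,n}=\tilde C=\tilde C_0.$$
*In particular, (2) and (3) hold under the Paley–Wiener condition.*

We prove in turn that $C_{FB,n}\le\tilde C$, that $\tilde C\le\tilde C_0$, and that $\tilde C_0\le C_{FB}$. For the first inequality, we average each diagonal of $B_n$ to obtain a filter and assign the remaining input power to $S_V$.

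**Proposition III.1.** *$C_{FB,n}\le\tilde C$ for every $n$.*

*Proof.* Let $u_\theta=n^{-1/2}(e^{-i\theta},\dots,e^{-in\theta})'$ and $\theta_l=\theta+2\pi l/n$. For each $\theta$, the vectors $u_{\theta_0},\dots,u_{\theta_{n-1}}$ form an orthonormal basis of $\mathbb C^n$. The matrix
$$K_\theta=\sum_{l=0}^{n-1}S_Z(\theta_l)\,u_{\theta_l}u_{\theta_l}^*$$
is diagonal in this basis and is positive definite for almost every $\theta$. It satisfies $K_{\theta_l}=K_\theta$ for all $l$, and
$$\int K_\theta=n\int S_Z(\theta)\,u_\theta u_\theta^*=K_Z.\tag{6}$$

Take any $(K_V,B_n)$ allowed in (1), put $L=I+B_n$, and define
$$\begin{aligned}
B(e^{i\theta})&=u_\theta^*B_nu_\theta=\frac1n\sum_{s>t}B_n(s,t)\,e^{i(s-t)\theta},\\
S_X(\theta)&=u_\theta^*(K_V+B_nK_\theta B_n')u_\theta,\\
S_Y(\theta)&=u_\theta^*(K_V+LK_\theta L')u_\theta,\\
S_V&=S_X-|B|^2S_Z.
\end{aligned}$$
Then $B$ is a filter, and $S_V\ge0$ because $K_\theta\succeq S_Z(\theta)u_\theta u_\theta^*$. Since $K_\theta u_\theta=S_Z(\theta)u_\theta$, we also have
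$$S_Y=S_X+(1+B+\bar B)S_Z=S_V+|1+B|^2S_Z.$$

The numbers $S_X(\theta_l)$ are the diagonal entries of $K_V+B_nK_\theta B_n'$ in the basis $\{u_{\theta_l}\}$. By (6), the pair $(S_V,B)$ is therefore feasible:
$$n\,\mathcal P(S_V,B)=\int\sum_lS_X(\theta_l)=\int\operatorname{tr}(K_V+B_nK_\theta B_n')=\operatorname{tr}(K_V+B_nK_ZB_n')\le nP.$$

Likewise, the numbers $S_Y(\theta_l)$ are the diagonal entries of $K_V+LK_\theta L'$. Since $\det L=1$, Lemma II.1 with $N=LKL'$ shows that $\log\det(K_V+LKL')-\log\det K$ is convex in $K$. Jensen's inequality applied to (6), followed by Hadamard's inequality, gives
$$\log\frac{\det(K_V+LK_ZL')}{\det K_Z}\le\int\log\frac{\det(K_V+LK_\theta L')}{\det K_\theta}\le\int\sum_l\log\frac{S_Y(\theta_l)}{S_Z(\theta_l)}=2n\,\mathcal R(S_V,B).$$
The last quantity is at most $2n\tilde C$. ∎

## IV. Reduction to a Single Feedback Filter

Write $f=1+B$, $\sigma=S_V/S_Z$, and $\rho=\sqrt{\sigma+|f|^2}$. Then
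$$\mathcal R(S_V,B)=\int\log\rho,\qquad\mathcal P(S_V,B)=\int\big(\rho^2-1-2\operatorname{Re}B\big)S_Z.\tag{7}$$
To remove $S_V$, we add terms of very long delay to $f$ so as to raise its modulus to $\rho$. Such terms are almost orthogonal to $S_Z$, so both integrals in (7) are almost unchanged.

**Proposition IV.1.** $\tilde C\le\tilde C_0$.

*Proof.* Let $(S_V,B)$ be feasible and let $R<\mathcal R(S_V,B)$. We construct a feasible pair $(0,\tilde B)$ of rate greater than $R$. We may suppose that $\int S_V>0$, since otherwise $\tilde B=B$ will do.

We may further suppose that $\sigma$ is even, continuous, and strictly positive, and that $\mathcal P(S_V,B)<P$. Indeed, $S_Z$ and $|f|$ are even, so replacing $\sigma$ by its even part preserves the power and, by concavity of the logarithm, does not lower the rate. Next choose even continuous $\sigma_j>0$ that converge to $\sigma$ in $L_1(S_Z\,d\theta)$ and almost everywhere. Multiply them by constants tending to $1$ so that $\int\sigma_jS_Z<\int\sigma S_Z$. By Fatou's lemma, with the integrable lower bound $\log|f|$, the pair $(\sigma_jS_Z,B)$ has rate greater than $R$ for large $j$.

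Now regard $f,\sigma,\rho$ as functions of $z$, and for $|z|=|w|=1$ put
$$\Psi(z,w)=\rho\,\frac{f+\rho w}{\rho+\bar fw}=f+\sum_{j\ge1}c_jw^j,\qquad c_j=\frac\sigma\rho\Big(-\frac{\bar f}\rho\Big)^{j-1}.$$
We have $|\Psi|=\rho$, because $|f+\rho w|=|\rho+\bar fw|$. The series converges uniformly, because $\max(|f|/\rho)<1$. Each $c_j$ is continuous and satisfies $c_j(\bar z)=\overline{c_j(z)}$, so its Fourier coefficients are real.

Fix $0<\epsilon<\min\rho$. Truncate the series and approximate each remaining $c_j$ uniformly by a Fejér mean $p_j$, which is a real polynomial in $z$ and $z^{-1}$. We can do this so that $f+\sum_{j=1}^Jp_jw^j$ is within $\epsilon$ of $\Psi$ for all $|z|=|w|=1$. Substitute $w=z^N$ and set
$$\tilde B(z)=B(z)+\sum_{j=1}^Jp_j(z)\,z^{jN}.$$
For large $N$ only positive powers of $z$ occur, so $\tilde B$ is a filter. It satisfies $\rho-\epsilon\le|1+\tilde B|\le\rho+\epsilon$ on the unit circle. By the Riemann–Lebesgue lemma, $\int(\tilde B-B)S_Z\to0$ as $N\to\infty$. Hence (7), applied to $(0,\tilde B)$, gives
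$$\mathcal R(0,\tilde B)\ge\int\log(\rho-\epsilon),\qquad\limsup_{N\to\infty}\mathcal P(0,\tilde B)\le\int\big((\rho+\epsilon)^2-1-2\operatorname{Re}B\big)S_Z.$$
As $\epsilon\to0$, the two right sides tend to $\mathcal R(S_V,B)>R$ and $\mathcal P(S_V,B)<P$. Take $\epsilon$ small and then $N$ large. ∎

## V. A Feedback Coding Scheme

Suppose the transmitter sends a number $v$ at time $1$ and afterwards only the filtered past noise. The output then has generating function $v+(1+B(z))Z(z)$. At a zero $\alpha$ of $1+B$ inside the unit disc the noise term vanishes, so $n$ outputs determine $v$ up to an error of order $|\alpha|^n$. The following code uses all such zeros at once.

**Proposition V.1.** $\tilde C_0\le C_{FB}$.

*Proof.* Let $(0,B)$ be feasible, and put $m=\deg B$ and $r=\mathcal R(0,B)$. We show that $C_{FB}\ge r$, and we may assume $r>0$.

Let $A(z)=\prod_{j=1}^k(z-\alpha_j)$, with the zeros $\alpha_j$ of (4). This is a real polynomial that divides $1+B$, and $1\le k\le m$. Identify real polynomials modulo $A$ with $\mathbb R^k$ through the coefficients of their remainders. Multiplication by $z$ then acts as the companion matrix $M$ of $A$, whose eigenvalues are the $\alpha_j$. Thus $M^n\to0$ exponentially fast, and $|\det M|=e^{-r}$ by (4).

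*Messages.* The messages are the points $v$ of the lattice $nM^n\mathbb Z^k$ that lie in $[-1,1]^k$. The cells $v+nM^n[0,1)^k$ of this lattice have volume $n^ke^{-nr}$, and their diameter tends to zero. For large $n$, the cells of the message points therefore cover $[-\frac12,\frac12]^k$. Hence there are at least $n^{-k}e^{nr}$ messages.

*Encoding.* Through feedback, the transmitter knows $Z_s=Y_s-X_s$ for $s<t$. With $v_t=0$ for $t>k$, it sends
$$X_t=v_t+\sum_{j=1}^{\min(m,\,t-1)}b_jZ_{t-j},\qquad t=1,\dots,n.$$
For $t>m$ we have $EX_t^2=\int|B|^2S_Z\le P$. The expected energy of the first $m$ inputs is at most a constant $c$, independent of $n$ and $v$. Appending $\lceil c/P\rceil$ zero inputs therefore meets the power constraint without changing the asymptotic rate.

*Decoding.* Write $Y(z)=\sum_{t=1}^nY_tz^{t-1}$, and define $Z(z)$ and $v(z)$ in the same way. Then
$$Y(z)=v(z)+(1+B(z))Z(z)-z^nT(z),$$
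where $z^nT(z)$ collects the terms of $B(z)Z(z)$ of degree at least $n$. For $n\ge m$, the polynomial $T$ is a fixed linear function of $(Z_{n-m+1},\dots,Z_n)$. By stationarity, its remainder $\xi\in\mathbb R^k$ modulo $A$ has a distribution that does not depend on $n$.

The receiver divides $Y(z)$ by $A(z)$. Since $A$ divides $1+B$, the remainder is
$$y=v-M^n\xi.$$
Thus $n^{-1}M^{-n}y$ differs from the integer vector $n^{-1}M^{-n}v$ by $-\xi/n$. Rounding it to the nearest integer vector recovers the message unless $\|\xi\|_\infty\ge n/2$, an event whose probability tends to zero. So every rate below $r$ is achievable. ∎

*Proof of Theorem III.1.* Lemma II.2 and Propositions III.1, IV.1, and V.1 give
$$C_{FB}\le\liminf_{n\to\infty}C_{FB,n}\le\limsup_{n\to\infty}C_{FB,n}\le\tilde C\le\tilde C_0\le C_{FB}.\qquad∎$$

**Remark V.1.** Replace the lattice scale $n$ by $e^{\delta n}$, with $\delta>0$ small. This lowers the rate by $k\delta$, and an error now requires $\|\xi\|_\infty\ge e^{\delta n}/2$. Since $\xi$ is Gaussian, under the hypotheses of Theorem III.1 every rate below $C_{FB}$ is achieved with doubly exponentially small error probability.

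**Remark V.2.** Under the Paley–Wiener condition, the suprema do not change if $B$ may be any limit of filters $B^{(j)}$ in $L_2(S_Z\,d\theta)$, which allows infinite impulse responses. To see this, let $(S_V,B)$ have power at most $P$, and pass to a subsequence with $B^{(j)}\to B$ almost everywhere. For $\delta>0$ and large $j$, the pair $(S_V+\delta S_Z,B^{(j)})$ has power at most $P'=P+2\delta\int S_Z$. Fatou's lemma and Theorem III.1 give $\mathcal R(S_V,B)\le C_{FB}(P')$. Padding codes with zeros gives $C_{FB}(P')\le(P'/P)\,C_{FB}(P)$. Now let $\delta\to0$.

## VI. Concluding Remarks

The optimality of stationary schemes follows from the identity (6) and two determinant inequalities. Formula (3), previously deduced from (2), appears here as an intermediate step in the proof of (2). This order of argument removes the need for a general coding theorem, because a single polynomial filter comes with an explicit code.

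The proof identifies the value of the two suprema. It does not address whether they are attained, nor does it evaluate them for autoregressive moving average noise. For those questions see [1] and [4]–[6].
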